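# Budget Splitting Is Asymptotically Optimal for Differentially Private Sums on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAPE protocol of Imtiaz, Mohammadi and Sarwate uses correlated noise to make two kinds of estimate accurate at once. Each site's message has the noise level of a local private estimate, and the aggregate has the noise level of a pooled one. We ask for the least privacy budget at which any mechanism can meet such simultaneous targets, in a network arranged as a tree. For counts under pure differential privacy, we show that the budgets of the levels must add, up to a correction that vanishes as the fan-out $b$ grows. On a tree with $L$ levels and for $\epsilon\le L$, the optimal worst-node mean squared error is $1-O(b^{-1/4}\log b)$ times that of independent geometric noise with budget $\epsilon/L$, uniformly in $L$ and $\epsilon$. Previously it was known only up to a constant factor. At fixed depth and unbounded fan-out, we also show that conditionally independent noise is optimal for approximate privacy and for real-valued data. In the real-valued case, staircase noise at every level is not always the best independent noise.

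## 1 Introduction

A research consortium usually wants more than one number. The coordinator needs a statistic of the pooled data, each hospital needs the same statistic for its own patients, and regional bodies may need it for the hospitals they oversee. Under differential privacy (DP) [2], all of these estimates draw on one budget.

The CAPE protocol [1] suggests that correlated noise might serve them together. Each of $S$ sites adds noise of variance $\tau^2$ to its total. The noises are negatively correlated, so that their sum also has variance $\tau^2$. Unlike a cryptographically masked message, each CAPE message remains a useful estimate on its own. The authors of [1] propose extending the protocol to trees and to the staircase mechanism, which is optimal noise for pure DP. Both proposals depend on a prior question: *what is the least privacy cost of being accurate at every level simultaneously?*

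The obvious method divides the budget among the levels, and there are reasons to expect it to be wasteful. The queries are linearly dependent. Moreover, even for $L$ unrelated queries, noise with density proportional to $e^{-\epsilon\|y\|_\infty}$ has about one sixth of the variance that budget splitting gives when $L$ is large [3, 4]. We show that no such saving exists on a wide tree.

**Related Works.** For a single query, geometric noise is optimal for counts [5], and staircase noise is the optimal additive noise for real values [6]. Later work on correlated local noise optimizes the aggregate alone [7, 8]. In particular, Pathegama et al. [8] approach the staircase optimum at the aggregator, with site noise that grows without bound.

For trees, Hay et al. [9] combine budget splitting with least squares. Dharangutte et al. [11] construct Gaussian noise with equal variance at all nodes of a binary tree. A recent paper [12] finds the best Gaussian factorization mechanism on complete trees, with a lower bound confined to that class.

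The closest work is that of Ghazi et al. [10], who prove that the optimal root mean squared error under pure DP is $\Theta(L/\epsilon)$, even for binary trees. Bairaktari et al. [13] prove bounds of optimal order for the related problem of continual counting. To our knowledge, the leading constant over all mechanisms and the exact trade-off between levels have not been determined.

We borrow the outline of [10]: a packing argument [3] with a randomized decoder that walks down the tree. The new part is a decoder that recovers all but a vanishing fraction of each level's budget, however the levels are correlated.

**Our Contribution.**

- For counts, we prove that the pure DP budgets of the levels add, with an error per level that does not depend on the depth (Theorem 1). This gives the sharp constant for large fan-out (Corollary 1).
- At fixed depth, we prove that any accuracy attainable with unbounded fan-out is attainable with conditionally independent noise. This holds for every $(\epsilon,\delta)$ (Theorem 2).
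- For real-valued data, we give independent noise that improves on level-by-level staircase noise by a constant factor (Proposition 3).

## 2 Data and Privacy Model

**Notation.** Logarithms are natural, $[z]_+=\max(z,0)$, and $C,C_1,C_2,C_3$ are absolute constants. We index pairs by a sign $t=\pm1$ and write $a=(a^+,a^-)$. The two-sided geometric law, $\Pr[k]\propto e^{-\alpha|k|}$ on $\mathbb Z$, has variance
$$V(\alpha)=\frac{1}{2\sinh^2(\alpha/2)}\le\frac2{\alpha^2}.$$
The function $V$ is convex and decreasing, and $V'(\alpha)=-V(\alpha)\coth(\alpha/2)$.

**Distributed Data Setting.** The network is a finite rooted tree with levels $\ell=0,\dots,L-1$. Its leaves are the $S$ sites, all at level $L-1$. It has *fan-out $b\ge2$* if every non-leaf has at least $b$ children. The network of [1] is the case $L=2$, $b=S$.

Site $s$ holds $N$ records in $[0,1]$ with total $x_s$. Node $v$ wants $x_v$, the sum of the totals of the sites under it. Let $\mathbf e_s$ be the indicator vector of the path from the root to $s$. Changing $x_s$ by $t$ moves $(x_v)_v$ by $t\mathbf e_s$. We consider two settings:

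- *Counts:* $x_s\in\{0,\dots,N\}$ and $\mathbb T=\{-1,1\}$.
- *Real values:* $x_s\in[0,N]$ and $\mathbb T=[-1,1]$.

Inputs are neighbors if they differ at one site by some $t\in\mathbb T$. A mechanism is any randomized map from $(x_s)_s$ to real estimates $(\hat x_v)_v$. It may be biased, use data-dependent noise, or be run by a trusted curator. Lower bounds for counts also apply to algorithms that read the individual records, since such an algorithm can be run on records of the form $1,\dots,1,0,\dots,0$.

**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and Borel sets $E$. It is $\epsilon$-DP if $\delta=0$.

**Definition 2.** A vector $(R_0,\dots,R_{L-1})$ is *achievable* if, for every $N$, some $(\epsilon,\delta)$-DP mechanism has $\mathbb E(\hat x_v-x_v)^2\le R_\ell$ for all inputs and all nodes $v$ at each level $\ell$.

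A standard averaging argument (compare [14]) reduces the problem to additive noise.

**Lemma 1.** *If $(R_\ell)$ is achievable, there is a random vector $\mathbf Y=(Y_v)_v$ with $\mathbb EY_v^2\le R_\ell$ at level $\ell$ and*
$$\mathbb Ef(\mathbf Y+t\mathbf e_s)\le e^\epsilon\,\mathbb Ef(\mathbf Y)+\delta\tag{1}$$
*for all sites $s$, all $t\in\mathbb T$ and all Borel $f$ with values in $[0,1]$.*

The proof is in Appendix A.

## 3 The Price of Simultaneous Accuracy

### 3.1 Conventional Approach: Budget Splitting

**Proposition 1.** *If $\sum_\ell\alpha_\ell\le\epsilon$, then $(V(\alpha_\ell))_\ell$ is achievable for counts under $\epsilon$-DP. It is achieved by a protocol in which site $s$ sends $x_s+Z_s$, for suitably correlated $Z_s$, and each node adds the messages below it.*

*Proof.* Add independent geometric noise with parameter $\alpha_\ell$ to every total at level $\ell$. A record affects one node per level, so this release is $\epsilon$-DP. As in [9], estimate the site totals from it by weighted least squares. This is post-processing, and the estimates have the form $x_s+Z_s$ with $(Z_s)$ independent of the data. By the Gauss–Markov theorem, their sum under a node at level $\ell$ is unbiased with variance at most $V(\alpha_\ell)$. ∎

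This protocol assumes that $(Z_s)$ is generated privately and that sites do not collude. Our lower bounds hold under any trust model.

**Remark 1.** CAPE is itself an instance of this construction. Take $L=2$ and independent Gaussian noise of variance $\tau^2(S+1)/S$ at all $S+1$ nodes. Least squares gives
$$Z_s=Y_s+\frac{Y_{\rm root}-\sum_{s'}Y_{s'}}{S+1}.$$
These variables have variance $\tau^2$ and covariance $-\tau^2/S$, which is the law of the CAPE noise. Its inverse covariance matrix has diagonal $2S/((S+1)\tau^2)$, against $1/\tau^2$ for a single release. So CAPE pays for almost two releases. We now show that such a payment is unavoidable.

### 3.2 Main Result

**Theorem 1 (Budgets add).** *Consider a tree with $L$ levels and fan-out $b$, and let $0<\alpha_\ell\le\alpha\le2$ for all $\ell$. If $(V(\alpha_\ell))_\ell$ is achievable for counts under $\epsilon$-DP, then*
$$\epsilon\ \ge\ \sum_{\ell=0}^{L-1}\alpha_\ell-CL\alpha\,\frac{\log b}{b^{1/4}} .$$

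**Corollary 1 (Sharp constant).** *Let $0<\epsilon\le L$, and let $R^*$ be the infimum of all $R$ for which $(R,\dots,R)$ is achievable for counts under $\epsilon$-DP. Then*
$$\bigl(1-O(b^{-1/4}\log b)\bigr)\,V(\epsilon/L)\ \le\ R^*\ \le\ V(\epsilon/L),$$
*with an absolute implied constant.*

**Remark 2.** As $b\to\infty$ and $\epsilon/L\to0$, the optimum is $(2+o(1))L^2/\epsilon^2$. Laplace noise attains this for all records in $[0,1]$.

Some correction in $b$ is necessary. On a complete $b$-ary tree with $L\ge2$, each node total is a signed sum of $b$ others, so least squares gives $R^*\le\frac b{b+1}V(\epsilon/L)$.

We prove both statements in Section 3.5. The idea is to add $t\mathbf e_s$ to the noise for an unknown site $s$ and try to identify $s$. By (1), no decoder beats a uniform guess by more than a factor $e^\epsilon$. We build one that gains a factor of nearly $e^{\alpha_\ell}$ at level $\ell$.

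There are two obstacles. First, the children whose noise is most revealing may have the least revealing subtrees. The decoder therefore tests each child according to what can be gained beneath it. Second, the noise may reveal upward shifts at one level and downward shifts at another. We therefore track both signs and bound the sum of the two logarithmic gains.

### 3.3 Certificates for a Single Node

The first lemma is a bounded dual certificate for the optimality of geometric noise, with separate budgets for the two signs.

**Lemma 2.** *Let $0<\kappa\le1$, $a^\pm\ge\kappa$ and $0<\eta\le\frac12$. There are Borel functions $w^\pm:\mathbb R\to[0,C\kappa^{-3}\log^2(1/\eta)]$ such that, for all $y\in\mathbb R$,*
$$\sum_{t=\pm1}\bigl[e^{-a^t}w^t(y+t)-w^t(y)\bigr]\ \ge\ \frac{V(a^+)+V(a^-)}2-y^2-\frac{\eta}{\kappa^{2}}.$$

The second linearizes the bound at $\alpha$, allows negative budgets, and makes the certificate Lipschitz in the budgets.

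**Lemma 3.** *Let $0<\alpha\le2$ and $0<\eta\le\frac12$. Put*
$$\lambda=\frac2{|V'(\alpha)|},\qquad \rho=2\alpha+\lambda V(\alpha),\qquad W=C_1\log^2(1/\eta),\qquad\Lambda=\frac{5W}{\eta},$$
*where $C_1$ is any sufficiently large constant. Then $\rho\le3\alpha$. There are Borel functions $\omega^\pm(y;a)$ on $\mathbb R\times\mathbb R^2$ such that, with*
$$\varphi^t(y;a)=e^{-[a^t]_+}\omega^t(y+t;a)-\omega^t(y;a)+[-a^t-2\eta]_+,$$
*the following hold:*

- *(a) $0\le\omega^t\le W$, and $\omega^t\ge1$ whenever $a^t\le-\eta$.*
- *(b) $\omega^t$ and $\varphi^t$ are $\Lambda$-Lipschitz in $a$ for the maximum norm.*
- *(c) $\varphi^+(y;a)+\varphi^-(y;a)\ge\rho-\lambda y^2-a^+-a^--9\eta$.*

Both proofs are in Appendix B.

### 3.4 Proposed Decoder

**Proposition 2.** *Let $0<\alpha_\ell\le\alpha\le2$ and $0<\eta\le\min(\alpha,\frac12)$. Suppose that $b\eta^3\ge C_2\,\alpha\log^4(1/\eta)$. Let $\mathbf Y$ satisfy (1) with $\delta=0$ and $t=\pm1$, and let $\mathbb EY_v^2\le V(\alpha_\ell)$ at level $\ell$. Then*
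$$\epsilon\ge\sum_\ell\alpha_\ell-15L\eta .$$

*Proof.* Attach $b$ copies of the tree, carrying independent copies of $\mathbf Y$, to a new root $o$ that has no noise coordinate. The enlarged vector, still called $\mathbf Y$, satisfies (1). Every node with a noise coordinate is now one of at least $b$ siblings.

Take $W$ and $\Lambda$ from Lemma 3, and set
$$K=\lceil3\alpha/\eta\rceil,\qquad\Delta=8KW/b .$$
Since $K\le4\alpha/\eta$, we have $\Lambda\Delta\le160\alpha W^2/(\eta^2b)$. Choosing $C_1$ and then $C_2$ large enough gives
$$\frac{4W}b\le\Delta\le\Lambda\Delta\le\eta,\qquad\bigl((K+1)^2+1\bigr)e^{-\Lambda\eta}\le\eta.\tag{2}$$

**Induction hypothesis.** For each node $v$ and sign $t$, we construct a bounded function $U_v^t(\mathbf y)$ and a sub-probability vector $\xi_v^t(\cdot\mid\mathbf y)$ on the sites under $v$. Both are Borel and depend only on coordinates strictly below $v$. They satisfy the following for every $\mathbf y$.

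1. $\sum_s\xi_v^t(s\mid\mathbf y+t\mathbf e_s)\ge\exp U_v^t(\mathbf y)$.
2. Changing $\mathbf y$ arbitrarily along one root-to-leaf path changes $U_v^t$ by at most $\Delta$.
3. If the children $c$ of $v$ are at level $\ell$, then
$$U_v^++U_v^-\ge\operatorname{avg}_c\bigl[U_c^++U_c^-+\rho_\ell-\lambda_\ell y_c^2\bigr]-29\eta,$$
where $\rho_\ell,\lambda_\ell$ are the constants of Lemma 3 for $\alpha_\ell$.

At a leaf, take $U^t=0$ and $\xi^t=1$. Now let $v$ have $n\ge b$ children at level $\ell$, and use the functions of Lemma 3 for $\alpha_\ell$. Write $\bar U=\operatorname{avg}_cU_c\in\mathbb R^2$. For each $g\in\{0,\eta,\dots,K\eta\}^2$, define
$$a_c=\bar U+g-U_c,\qquad\Omega_g^t=\operatorname{avg}_c\,\omega^t(y_c;a_c),\qquad\Phi_g^t=\operatorname{avg}_c\,\varphi^t(y_c;a_c).$$
Here $g$ is a proposed pair of gains at $v$, and $a_c$ is the part that child $c$ would have to supply. Note that $\operatorname{avg}_ca_c=g$.

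> **Algorithm 1** (One decoding step at $v$, for sign $t$)
>
> 1. Give each option $g$ the score $h_g^t=\min\{g^t,\ K(\Phi_g^t-3\eta)\}$. Give one further option $\star$ the score $\eta$.
> 2. Select an option with probability proportional to $\exp(\Lambda\cdot\text{score})$.
> 3. Under $\star$, choose a uniformly random child. Under $g$, choose child $c$ with probability $\omega^t(y_c;a_c)/\bigl(n(\Omega_g^t+\eta)\bigr)$, and stop without output with the remaining probability.
> 4. Continue at the chosen child.

Let $\xi_v^t$ be the resulting law. Let $h^t\ge\eta$ be the largest score, and set
$$U_v^t=\bar U^t+h^t-5\eta .$$
Step 2 is the exponential mechanism [15]. We use it so that the planted shift barely affects which test is run.

**Property 2.** Change $\mathbf y$ along a path through child $c$. By induction $U_c$ moves by at most $\Delta$, and the corresponding values of the other children do not move. Thus $\bar U$ moves by at most $\Delta/n$, the pair $a_c$ by at most $\Delta$, and every other $a_{c'}$ by at most $\Delta/n$.

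By (a) and (b), each of $\Omega_g^t$ and $\Phi_g^t$ moves by at most $(2W+2\Lambda\Delta)/n\le4W/b$. Every score therefore moves by at most $4KW/b=\Delta/2$. Hence $U_v^t$ moves by at most $\Delta/n+\Delta/2\le\Delta$.

**Property 1.** Quantities are evaluated at $\mathbf y$ unless stated otherwise. Fix an option $g$ and put
$$m_c=\min_{\|a-a_c\|_\infty\le\Delta}\omega^t(y_c+t;a).$$
Let $s$ be any site under $c$. By the bounds just proved, on input $\mathbf y+t\mathbf e_s$ option $g$ chooses $c$ with probability at least
$$\pi_c=\frac{m_c}{n(\Omega_g^t+2\eta)}.$$

We have $m_c\ge\omega^t(y_c+t;a_c)-\eta$ by (b), and $m_c\ge1$ when $a_c^t\le-2\eta$ by (a). Since $e^{-z}\ge e^{-[z]_+}+[-z]_+$ for all real $z$, it follows that
$$e^{-a_c^t}m_c\ \ge\ \varphi^t(y_c;a_c)+\omega^t(y_c;a_c)-\eta .$$
Using $U_c^t=\bar U^t+g^t-a_c^t$, we obtain
$$\sum_c\pi_ce^{U_c^t}\ \ge\ e^{\bar U^t+g^t}\;\frac{\Omega_g^t+\Phi_g^t-\eta}{\Omega_g^t+2\eta}.\tag{3}$$

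Call an option *good* if its score is at least $h^t-\eta$, which is nonnegative. A good $g$ has $\Phi_g^t\ge3\eta$ and $g^t\ge h^t-\eta$, so (3) is at least $e^{\bar U^t+h^t-\eta}$. For $\star$, take $\pi_c=1/n$. Jensen's inequality gives $\sum_c\pi_ce^{U_c^t}\ge e^{\bar U^t}$, and this is at least $e^{\bar U^t+h^t-2\eta}$ when $\star$ is good.

By (2), the good options have total probability at least $1-\eta\ge e^{-2\eta}$ at $\mathbf y$. Scores move by at most $\Delta/2$, so at $\mathbf y+t\mathbf e_s$ every option keeps at least a fraction $e^{-\Lambda\Delta}\ge e^{-\eta}$ of its probability. Summing over good options and applying Property 1 to each child gives
$$\sum_s\xi_v^t(s\mid\mathbf y+t\mathbf e_s)\ \ge\ e^{-3\eta}\,e^{\bar U^t+h^t-2\eta}=e^{U_v^t}.$$

**Property 3.** It suffices to show that
$$h^++h^-\ge\rho_\ell-\lambda_\ell\operatorname{avg}_cy_c^2-19\eta.\tag{4}$$
If some $h^t\ge K\eta$, this holds because $K\eta\ge3\alpha\ge\rho_\ell$ and both $h^+$ and $h^-$ are positive.

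Otherwise, let $g^t$ be the least multiple of $\eta$ strictly above $h^t$. Then $g$ is an option, and $h_g^t\le h^t<g^t$ for both signs. The minimum defining $h_g^t$ must be attained by its second term. So $K(\Phi_g^t-3\eta)<K\eta$, that is, $\Phi_g^t<4\eta$. Averaging (c) over the children gives
$$8\eta>\Phi_g^++\Phi_g^-\ge\rho_\ell-\lambda_\ell\operatorname{avg}_cy_c^2-g^+-g^--9\eta .$$
Since $g^t\le h^t+\eta$, this proves (4).

**Conclusion.** At the new root, Jensen's inequality, Property 1 and (1) give
$$\exp\mathbb EU_o^t(\mathbf Y)\le\sum_s\mathbb E\,\xi_o^t(s\mid\mathbf Y+t\mathbf e_s)\le e^\epsilon\sum_s\mathbb E\,\xi_o^t(s\mid\mathbf Y)\le e^\epsilon .$$
Iterating Property 3 and taking expectations, we find
$$2\epsilon\ge\mathbb E[U_o^++U_o^-]\ge\sum_\ell\bigl(\rho_\ell-\lambda_\ell V(\alpha_\ell)-29\eta\bigr)=2\sum_\ell\alpha_\ell-29L\eta.\qquad∎$$

### 3.5 Utility Analysis

*Proof of Theorem 1.* Put $\beta=b^{-1/4}\log b$. We may assume that $\beta$ is below any fixed positive constant, because otherwise the claim is trivial for large $C$.

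Take $\mathbf Y$ from Lemma 1. To handle small budgets we rescale it. Set
$$k=\lceil\sqrt\beta/\alpha\rceil,\qquad\alpha'=k\alpha,\qquad\alpha_\ell'=(1-\beta)k\alpha_\ell .$$
Then $\sqrt\beta\le\alpha'\le2$. Applying (1) $k$ times shows that $\mathbf Y/k$ satisfies (1) with $k\epsilon$ in place of $\epsilon$.

We claim that $V(\alpha_\ell)/k^2\le V(\alpha'_\ell)$. For $k=1$ this is monotonicity. For $k\ge2$ we have $\alpha'\le2\sqrt\beta$. The inequality $2\sinh(z/2)\le z(1+z^2/4)$, valid on $[0,2]$, then gives
$$2\sinh(\alpha_\ell'/2)\le(1-\beta)(1+\beta)k\alpha_\ell\le2k\sinh(\alpha_\ell/2),$$
which is the claim.

Let $\eta=C_3\beta\alpha'$, where $C_3=C_2^{1/3}\ge1$. For small $\beta$ we have $1/b\le\eta\le\min(\alpha',\frac12)$. Also
$$b\eta^3\ge C_2\,b\beta^4\alpha'=C_2\,\alpha'\log^4b .$$
Proposition 2 therefore applies to $\mathbf Y/k$ and yields
$$k\epsilon\ge(1-\beta)k\sum_\ell\alpha_\ell-15C_3L\beta k\alpha .$$
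Dividing by $k$ completes the proof. ∎

*Proof of Corollary 1.* The upper bound is Proposition 1. For the lower bound, let $C$ be the constant of Theorem 1. We may assume $C\beta\le\frac14$. Put $\alpha=(1+2C\beta)\epsilon/L\le2$.

If $V(\alpha)$ were achievable at every level, Theorem 1 would give $\epsilon\ge(1-C\beta)(1+2C\beta)\epsilon>\epsilon$. Hence $R^*\ge V(\alpha)$. Since $z\coth(z/2)\le3$ on $(0,2]$, we have $V(\alpha)\ge(1+2C\beta)^{-3}V(\epsilon/L)$. ∎

## 4 Real-Valued Data and Approximate Privacy

### 4.1 Independence in the Limit

At fixed depth, a compactness argument covers both settings and every $(\epsilon,\delta)$, though it gives no rate. For a law $\mu$ on $\mathbb R$, let $D_t(\mu)$ be the least $d\in[0,\infty]$ such that $\int f(y+t)\,d\mu\le e^d\int f\,d\mu$ for all Borel $f\ge0$.

**Theorem 2.** *Fix $L$, $\epsilon$, $\delta$ and either setting. Suppose that $R^{(b)}$ is achievable on some tree with $L$ levels and fan-out $b$, and that $R^{(b)}\to R\in\mathbb R^L$ along a sequence $b\to\infty$. Then there is a random tuple of laws $(\mu_0,\dots,\mu_{L-1})$ such that the following mechanism achieves $R$ on every tree with $L$ levels: draw and publish the tuple, then add independent noise of law $\mu_\ell$ to each total at level $\ell$. If $\delta=0$, then almost surely*
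$$\sum_\ell D_t(\mu_\ell)\le\epsilon\quad\text{for all }t\in\mathbb T.\tag{5}$$

*Proof.* Take the noise of Lemma 1. Starting from the root, choose a uniformly random ordered list of $b$ distinct children at every chosen node. The noise on this random subtree satisfies (1) and the same moment bounds. Its law is invariant under permuting the child subtrees of any node.

Pad it with zeros to an array indexed by $\bigcup_{\ell<L}\mathbb N^\ell$. The moment bounds give tightness in the product topology, so there is a subsequential weak limit $\mathbf Y$. The limit has second moments at most $R_\ell$ and is invariant under finite permutations of child subtrees. It satisfies (1) for continuous $f$, and hence for Borel $f$ by approximation.

Let $v_0,\dots,v_{L-1}$ be the path of first children, and let $O$ be the collection of all coordinates off this path. We claim that $Y_{v_0},\dots,Y_{v_{L-1}}$ are independent given $O$. This is a de Finetti property (compare [17]), and we prove it by the contraction argument of [16, Lemma 1.3].

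Fix $\ell<L-1$. Let $A$ consist of the coordinates not strictly below $v_\ell$. Let $B'$ list the subtrees of children $1,2,\dots$ of $v_\ell$, and let $B$ list those of children $2,3,\dots$. By exchangeability, $(A,B)$ and $(A,B')$ have the same law.

For bounded $f$, the variables $\mathbb E[f(A)\mid B]$ and $\mathbb E[f(A)\mid B']$ therefore have equal $L^2$ norms. The first is a projection of the second, so they coincide. Thus $A$ and $B'$ are independent given $B$. They remain so after further conditioning on the off-path coordinates of each. Hence $(Y_{v_j})_{j\le\ell}$ and $(Y_{v_j})_{j>\ell}$ are independent given $O$. As $\ell$ was arbitrary, the claim follows.

Let $\mu_\ell$ be the conditional law of $Y_{v_\ell}$ given $O$. The proposed mechanism has error $\mathbb EY_{v_\ell}^2\le R_\ell$ at level $\ell$. Along any path, its noise has the same joint law with the tuple as $(Y_{v_\ell})_\ell$ does. Its other noise is independent of the path noise given the tuple. A shift along the path leaves $O$ unchanged, so (1) shows that the mechanism is $(\epsilon,\delta)$-DP.

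If $\delta=0$, disintegrating (1) over $O$ shows that, for each $t$, the product of the $\mu_\ell$ almost surely has likelihood ratio at most $e^\epsilon$ under the shift $(t,\dots,t)$. Essential suprema of likelihood ratios multiply across a product, so (5) holds almost surely for all rational $t\in\mathbb T$. Finally, $D_t(\mu)$ is a supremum over positive bounded continuous test functions. It is therefore lower semicontinuous in $t$, which extends (5) to all of $\mathbb T$. ∎

**Corollary 2.** *For counts, $\delta=0$ and any $\epsilon>0$, the limits $R$ in Theorem 2 are exactly the vectors with $R_\ell\ge V(\alpha_\ell)$ for some $\alpha_\ell>0$ satisfying $\sum_\ell\alpha_\ell\le\epsilon$.*

*Proof.* Sufficiency is Proposition 1. For necessity, put $a_\ell^t=D_t(\mu_\ell)$. This is positive, since no probability law is invariant under a shift. Integrate Lemma 2 against $\mu_\ell$. The left side is nonpositive, so letting $\eta\to0$ gives
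$$\int y^2\,d\mu_\ell\ge\frac{V(a_\ell^+)+V(a_\ell^-)}2 .$$
Take $\alpha_\ell=\mathbb E[a_\ell^++a_\ell^-]/2$, and apply Jensen's inequality and (5). ∎

For example, suppose the aggregator in a large two-level network is as accurate as a curator with budget $\epsilon-\kappa$. Then the limiting error at the sites is at least $V(\kappa)$. It must diverge as the aggregate approaches full pooled accuracy.

### 4.2 Example: The Staircase Mechanism

For real values, (5) constrains the sum of the privacy losses at each shift $t$. This is weaker than constraining the sum of their maxima over $t$, and the difference can be exploited. The best staircase noise with budget $\alpha$ has variance [6]
$$V_{\rm st}(\alpha)=\frac{(q(1+q)/2)^{2/3}+q}{(1-q)^2},\qquad q=e^{-\alpha}.$$
Let $L=2$, and require site error at most $V_{\rm st}(2)=0.4227\ldots$. Independent staircase noise at both levels then gives root error at best $V_{\rm st}(\epsilon-2)$.

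**Proposition 3.** *For all sufficiently large $\epsilon$, there is independent $\epsilon$-DP noise for real values with site error below $V_{\rm st}(2)$ and root error below $0.83\,V_{\rm st}(\epsilon-2)$.*

*Proof.* Give the sites Laplace noise of rate $r=2.18$. Its variance is $2/r^2<0.421$, and it has $D_t=r|t|$. Give the root a density proportional to
$$p(y)=\begin{cases}1,&|y|\le\gamma,\\ e^{-\epsilon+r\min(|y|+\gamma,\,1)},&\gamma<|y|\le1+\gamma,\\ e^{-j(\epsilon-r)},&j-1+\gamma<|y|\le j+\gamma,\quad j\ge2.\end{cases}$$

Let $\epsilon\ge2r$ and $|t|\le1$. If $|y|\le\gamma$, then $|y+t|+\gamma\ge|t|$, so $p(y)/p(y+t)\le e^{\epsilon-r|t|}$. If $|y|>\gamma$, the shift moves $|y|$ across at most one breakpoint $j+\gamma$, and the ratio is at most $\max(e^r,e^{\epsilon-r})\le e^{\epsilon-r|t|}$. So (5) holds.

Let $I=\int_0^1y^2e^{ry}\,dy<1.85$, and choose $\gamma=(3Ie^{-\epsilon}/2)^{1/3}$. As $\epsilon\to\infty$, the root variance is at most
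$$\frac{\gamma^2}{3}+\frac{(I+o(1))e^{-\epsilon}}{\gamma}=(1+o(1))\gamma^2 .$$
Also $V_{\rm st}(\epsilon-2)=(1+o(1))(e^{2-\epsilon}/2)^{2/3}$. The ratio of the two is at most $(3I/e^2)^{2/3}+o(1)$, and $(3I/e^2)^{2/3}<0.827$. ∎

## 5 Conclusions

Correlated noise lets distributed sites imitate a curator, but on a wide tree it cannot make one budget serve several levels. For counts under pure DP, the asymptotically optimal extension of CAPE is geometric noise at each node followed by least squares. No biased, data-dependent or centralized mechanism improves its leading constant, at any depth.

Two questions remain open. On complete trees, the relative saving over budget splitting lies between $1/(b+1)$ and $O(b^{-1/4}\log b)$, and our constants are too large to be informative at small fan-out. For real values, we have not solved the optimization under (5). In particular, we do not know whether staircase noise is optimal when all levels require the same accuracy.

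## Appendix

### A Proof of Lemma 1

For each $N$, run the mechanism on a uniformly random input $\mathbf X$, and let $\mathbf Y_N$ be its error vector. Let $\mathbf X'$ be $\mathbf X$ with $t$ subtracted at site $s$. Then $\mathbf Y_N+t\mathbf e_s$ is the output on $\mathbf X$ minus the node totals of $\mathbf X'$.

Except with probability at most $1/N$, the input $\mathbf X'$ is valid and is a neighbor of $\mathbf X$. Its law restricted to valid inputs is dominated by the uniform law. Hence
$$\mathbb Ef(\mathbf Y_N+t\mathbf e_s)\le e^\epsilon\,\mathbb Ef(\mathbf Y_N)+\delta+1/N .$$
The second moments are bounded, so a subsequence of $\mathbf Y_N$ converges weakly. The limit keeps the moment bounds by Fatou's lemma and satisfies (1) for continuous $f$. Approximation in $L^1$ of the sum of the two laws extends (1) to Borel $f$. ∎

### B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $q_t=e^{-a^t}$. Let $G^+,G^-$ be independent, with $\Pr[G^t=j]=(1-q_t)q_t^j$ for $j\ge0$, and let $X=G^+-G^-$. Then
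$$\sigma^2:=\operatorname{Var}X=\frac{V(a^+)+V(a^-)}2\le\frac2{\kappa^2},\qquad\Pr[|X|>z]\le2e^{-\kappa z}.$$
Let $M=C\kappa^{-1}\log(1/\eta)$ with $C$ large, and define
$$F(y)=\min(y^2,M^2),\qquad H(y)=\mathbb EF(y+X).$$

If $|y|\le M/2$, then $H(y)\ge\sigma^2-4\,\mathbb E[X^2;|X|>M/2]$. If $|y|>M/2$, then $H(y)\ge(M/4)^2\Pr[|X|\le M/4]\ge\sigma^2$. In both cases
$$H(y)\ge\sigma^2-\eta/\kappa^2.\tag{6}$$

On each coset of $\mathbb Z$, the increments $d(j)$ of $F$ have the property that no positive term precedes a negative one. Geometric smoothing preserves this property, which is a special case of [18]. Indeed, smoothing by $G^+$ gives increments
$$d'(j)=(1-q_+)d(j)+q_+d'(j+1).$$
If $d'(j)<0$, then $d$ is negative at some index $\ge j$. So $d\le0$ at all indices below $j$, and the recursion gives $d'(i)<0$ for all $i<j$. Smoothing by $-G^-$ is symmetric.

Thus $H$ is nonincreasing and then nondecreasing along each coset. It follows that $H=H_0+H_++H_-$, where $H_0(y)=\inf_{j\in\mathbb Z}H(y+j)$ and
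$$H_t(y)=\sum_{j\ge0}\bigl[H(y-jt)-H(y-(j+1)t)\bigr]_+ .$$
These functions are Borel. They satisfy $0\le H_t\le M^2$ and $0\le H_t(y)-H_t(y-t)\le2M$.

Define commuting operators $T_tw(y)=w(y)-q_tw(y+t)$, and put $Q=(1-q_+)(1-q_-)$. The memoryless property of the geometric law gives $T_+T_-H=QF$. Set
$$w^t=Q^{-1}T_{-t}H_t .$$
Since $1-q_\pm\ge\kappa/2$, we have $0\le w^t\le2M^2/\kappa+8M/\kappa^2$, which is the required bound. Since $H_0$ is constant on cosets,
$$T_+w^++T_-w^-=Q^{-1}T_+T_-(H-H_0)=F-H_0 .$$
By (6), the right side is at most $y^2-\sigma^2+\eta/\kappa^2$. Negating gives the lemma. ∎

*Proof of Lemma 3.* We have $\lambda V(\alpha)=2\tanh(\alpha/2)\le\alpha$, so $\rho\le3\alpha$. Also $\lambda=4\tanh(\alpha/2)\sinh^2(\alpha/2)\le\alpha^3$.

For $z\in[0,\infty)^2$, put $\tilde z^t=\max(z^t,\alpha/3)$. We claim that
$$\frac\lambda2\bigl(V(\tilde z^+)+V(\tilde z^-)\bigr)\ge\rho-z^+-z^-.\tag{7}$$
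If $\tilde z=z$, this is the tangent-line bound for $V$ at $\alpha$. Otherwise the left side is at least $\frac\lambda2V(\alpha/3)\ge9\tanh(\alpha/2)$. This is at least $\rho$, because $7\tanh(\alpha/2)\ge2\alpha$ on $(0,2]$.

For each grid point $j\in(\eta\mathbb Z_{\ge0})^2$, let $z=j+(\eta,\eta)$. Apply Lemma 2 to $\tilde z$ with $\kappa=\alpha/3$ and with $\eta/18$ in place of $\eta$. Multiply the resulting functions by $\lambda$ and call them $w_j^t$. They take values in $[0,W-1]$ if $C_1$ is large. The error term becomes $\lambda\eta/(18\kappa^2)\le\eta$.

Define $\omega^t(y;a)$ as the bilinear interpolation of $j\mapsto w_j^t(y)$ at the point $([a^+]_+,[a^-]_+)$, plus $\min(1,[-a^t]_+/\eta)$. Property (a) is immediate. The function $\omega^t$ is $(2W/\eta)$-Lipschitz in $a$, so $\varphi^t$ has Lipschitz constant at most $W+4W/\eta+1\le\Lambda$. This proves (b).

Every grid point used in the interpolation satisfies $[a^t]_+\le z^t\le[a^t]_++2\eta$. In particular $e^{-[a^t]_+}\ge e^{-\tilde z^t}$. Lemma 2 and (7) therefore give
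$$\sum_t\bigl[e^{-[a^t]_+}w_j^t(y+t)-w_j^t(y)\bigr]\ge\rho-\lambda y^2-[a^+]_+-[a^-]_+-5\eta .$$
This inequality is preserved by interpolation. The term added to $\omega^t$ cancels in $\varphi^t$, since it is constant in $y$ and is nonzero only when $[a^t]_+=0$. Finally,
$$-[a^t]_++[-a^t-2\eta]_+\ge-a^t-2\eta ,$$
which gives (c). ∎
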